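\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{The Time Cost of False Alarms in Mobile Target Search:\\ Order-Optimal Team Sizes for Polynomial Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a team of identical searchers needs to find a moving target on an $n\times n$ grid when its sensors produce false alarms and missed detections. The target follows an arbitrary path of bounded speed without observing the searchers, who are at least as fast. Without false alarms, time $O(n^2)$ suffices. We prove that with both kinds of error, every fixed team needs time $n^{2+\theta}$ for some $\theta>0$. For each $\kappa>2$, we give an explicit formula for the smallest team that meets the deadline $n^\kappa$ on all large grids. It is correct up to a factor that depends only on the target's speed and on how far the sensing probabilities are from $0$ and $1$. As the target's speed tends to infinity with the other parameters fixed, we also find the exact leading constant, which is determined by the R\'enyi divergence of order $\kappa/2$. The lower bounds cover all adaptive strategies, and a server-assisted distributed algorithm attains the upper bounds.
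\end{abstract}

\section{Introduction}

A search for a mobile target is planned around a few resources: the number of searchers, the range and quality of their sensors, and the available time. With reliable sensors, their relation is well understood. In the planar princess and monster game, the search time is proportional to the area \cite{Gal}. Randomized sweeps give comparable guarantees on graphs \cite{Adler,Babichenko}.

False alarms make the problem harder, because a positive report must be confirmed while the target keeps moving. Search games with false contacts were studied by Hohzaki \cite{Hohzaki}. More recently, Zhang, Liang and Liu \cite{ZLL} formulated a grid game with bounded mobility, false alarms and missed detections. They asked when detection can be guaranteed and how a distributed team can achieve it. Their conditions are sufficient ones for a subjective belief to cross a threshold eventually, and they give no bound on the time. Their simulations show small teams and poor sensors failing within the simulated horizon. This raises a quantitative question: how large must a team be to find the target by a given deadline?

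Several neighboring problems have been analyzed. Arias-Castro et al.\ \cite{ACHZ} and Chatterjee and Zeitouni \cite{CZ} test for the presence of an unknown path in a fully observed noisy lattice. Kim and Lamacraft \cite{KL} and McCulloch and Nahum \cite{MN} study Bayesian tracking of a random walk with a sensor at every site. The latter argue, by renormalization and simulation, that planar tracking succeeds at every positive signal strength. Castro and T\'anczos \cite{CT} treat adaptive sensing of signals that jump to uniformly random locations. Search by arbitrary set queries has been studied for targets of constant or piecewise constant velocity with noisy answers \cite{KSJ,ZH}, and for arbitrary grid paths with noiseless answers \cite{LLD}. None of these works determines the search time for local noisy sensors against an arbitrary path.

We address this question in the motion and sensing model of \cite{ZLL}. There are $m$ identical searchers, each sensing a $W\times W$ square, with detection and false alarm probabilities $\eta\le p_f<p_d\le1-\eta$ for some $\eta>0$. Put $\beta=p_d-p_f$. The target has speed $s$ and does not observe the searchers, whose speed is at least $s$. All parameters stay fixed as the grid grows. Our contributions are the following.
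\begin{itemize}
\item False alarms always cost a power of the area. Every team needs time at least $n^{2+\theta}$, where $\theta=c\exp(-Cm\beta^2W)$ (Theorem~\ref{thm:always}). When $m\beta^2$ is large, this is tight apart from the values of $c$ and $C$.

\item For every $\kappa>2$, the smallest team that locates the target to within a bounded distance by time $n^\kappa$ has size of order
\[
1+\frac1{\beta W}+\frac1{\sqrt\kappa\,\beta^{3/2}}+\frac1{\kappa\beta^2}+\frac1{\beta^2W}\log_+\frac1{\kappa-2}.
\]
Naming the exact cell with error probability $\delta\le1/2$ adds the term $\beta^{-1}\log(1/\delta)$. The implied constants depend only on $\eta$ and $s$ (Theorem~\ref{thm:main}).

\item As $s\to\infty$ with the other parameters fixed, the smallest team for either task is asymptotic to
\[
\frac{2\kappa}{\kappa-2}\cdot\frac{\log s}{D_{\kappa/2}(p_d\|p_f)},
\]
where $D_\gamma$ is the R\'enyi divergence of order $\gamma$ (Theorem~\ref{thm:fast}).
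\end{itemize}

The proofs use several existing ideas. The target's strategy is a confined version of the unpredictable paths of Benjamini, Pemantle and Peres \cite{BPP} and H\"aggstr\"om and Mossel \cite{HM}, which were applied to testing in \cite{ACHZ}. Expanding a likelihood ratio over path coincidences is standard for directed polymers \cite{Comets}. The sweep along random lines comes from the hunter and rabbit game \cite{Adler,Babichenko}. The main work here is to control adaptive searchers who can wait for a rare favorable sequence of reports, and to match those bounds by tests that hold for every path.

Section~\ref{sec:pre} collects the tools and Section~\ref{sec:pf} states the problems. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:size} combines the two, and Section~\ref{sec:end} concludes.

\textbf{Notations:} Distances are in the $L^\infty$-norm, logarithms are natural, and $\log_+=\max(\log,0)$. The positive constants $c,C$ depend only on $\eta$ and $s$, and $f\asymp g$ means $cg\le f\le Cg$. The constants $c',C'$ may depend on all fixed parameters, but not on $n$, the time or the opponent's strategy. Unnumbered constants may change from line to line.

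\section{Preliminaries}\label{sec:pre}

\subsection{Likelihood Ratios and Divergences}

The likelihood ratio $\xi$ of one report is $p_d/p_f$ if the report is positive and $(1-p_d)/(1-p_f)$ otherwise. If $\eta\le p_f<p_d\le1-\eta$, then
\begin{equation}\label{eq:xi}
\eta\le\xi\le1/\eta,\qquad |\xi-1|\le\beta/\eta,\qquad
4\beta\le\log\frac{p_d(1-p_f)}{p_f(1-p_d)}\le\frac{2\beta}\eta .
\end{equation}
For Bernoulli laws, $\KL(p'\|p)\le(p'-p)^2/(p(1-p))$. For $\gamma>1$, the $L^\gamma$-norm of $\xi$ in the absence of a target is
\[
\Lambda_\gamma=\big(p_d^\gamma p_f^{1-\gamma}+(1-p_d)^\gamma(1-p_f)^{1-\gamma}\big)^{1/\gamma}\in(1,p_d/p_f].
\]
The R\'enyi divergence is $D_\gamma(p_d\|p_f)=\frac{\gamma}{\gamma-1}\log\Lambda_\gamma$.

\begin{lemma}\label{lem:kl}
If $Q(E)\ge1/2$, then $P(E)\ge\frac14\exp(-2\KL(Q\|P))$.
\end{lemma}
\begin{proof}
Data processing gives $\KL(Q\|P)\ge Q(E)\log(1/P(E))-\log2$.
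\end{proof}

\subsection{A Martingale Inequality}

\begin{lemma}[Rio \cite{Rio}]\label{lem:rio}
For $\gamma\ge2$, every real martingale $X_0,\dots,X_k$ in $L^\gamma$ satisfies
\[
\|X_k\|_\gamma^2\le\|X_0\|_\gamma^2+(\gamma-1)\sum_{j=1}^k\|X_j-X_{j-1}\|_\gamma^2 .
\]
\end{lemma}

\section{Problem Formulations}\label{sec:pf}

\subsection{Mobile Target Search}

The search area is $\mathcal A=\{0,\dots,n-1\}^2$. The target follows a path $(w_t)$ in $\mathcal A$ with $\|w_t-w_{t-1}\|_\infty\le s$, where $s\ge1$ is an integer. It thus has at most $S=(2s+1)^2$ moves. A target strategy is any probability law on such paths, including the starting cell.

At each time $t\ge1$, each of the $m$ searchers moves and then receives one binary report for every cell within an integer distance $r\ge0$. We put $W=2r+1$ and write $\CC_t$ for the set of covered cells, so that $|\CC_t|\le M:=mW^2$. Given the positions, reports are independent. A report is positive with probability $p_d$ if it concerns the cell $w_t$, and with probability $p_f$ otherwise. A report about $w_t$ is called a \emph{hit}, whatever its value. A time $t$ with $w_t\in\CC_t$ is called a \emph{contact}.

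Let $\FF_t$ be generated by the searchers' shared random seed and their reports up to time $t$. Their positions at time $t$ are $\FF_{t-1}$-measurable. At a stopping time $\tau$ they name a cell $\hat w$.

\begin{assumption}\label{ass}
For some $\eta>0$ we have $\eta\le p_f<p_d\le1-\eta$. The searchers have speed at least $s$. The target does not observe their seed, positions or reports.
\end{assumption}

Assumption~\ref{ass} is in force throughout. The lower bounds hold at any searcher speed, and they remain true for a better informed target.

\subsection{Detectability with a Deadline}

The success probability that the team can guarantee by time $T$, with accuracy $\rho$, is
\[
V_n(T,\rho)=\sup_{\text{searchers}}\ \inf_{\text{target}}\ \PP\big(\tau\le T,\ \|\hat w-w_\tau\|_\infty\le\rho\big).
\]
Naming a random cell near $\hat w$ shows that $V_n(T,\rho)\le(2\rho+1)^2V_n(T,0)$.

\begin{definition}
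A team is \emph{$\kappa$-localizing} if there is a fixed $\rho$ such that $V_n(n^\kappa,\rho)\ge1/2$ for all large $n$. For $0<\delta\le1/2$, it is \emph{$(\kappa,\delta)$-detecting} if $V_n(n^\kappa,0)\ge1-\delta$ for all large $n$. The smallest team sizes with these properties are denoted by $m_{\rm loc}(\kappa)$ and $m_{\rm det}(\kappa,\delta)$.
\end{definition}

Clearly $m_{\rm loc}(\kappa)\le m_{\rm det}(\kappa,\delta)$. A team with $V_n(n^\kappa,0)\to0$ has neither property.

\begin{remark}
The $\alpha$-detectability of \cite{ZLL} asks that one cell have belief at least $1-\delta$ and all others at most $\delta$, where $\alpha$ is the binary entropy of $\delta$. Those beliefs are maintained cell by cell and need not be true conditional probabilities. We instead require the named cell to be correct with probability $1-\delta$. Our lower bounds apply to every stopping rule, including the belief rule of \cite{ZLL}.
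\end{remark}

The two problems posed in \cite{ZLL} now take a quantitative form.

\textit{Problem 1 (necessary resources):} Determine $m_{\rm loc}$ and $m_{\rm det}$ in terms of the deadline, the confidence and the sensors.

\textit{Problem 2 (attaining strategy):} Construct a distributed strategy that succeeds with a team of that size.

\section{Limits of Detectability}\label{sec:lower}

\subsection{An Unpredictable Target}

The target's strategy has an integer scale parameter $R\ge1$, which will be adapted to the team. Put $\Delta=1$ if $R=1$ and $\Delta=2R$ otherwise. We let the path run over all $t\in\mathbb Z$, with no reports or contacts at times $t\le0$.

\begin{lemma}\label{lem:target}
There is an absolute constant $C_0$ with the following property. For $n\ge sR$, there are a target strategy and an integer $G\in[c'n^{3/2},2n^{3/2}]$ such that, for all $t$, $y$ and $g\ge\Delta$,
\begin{equation}\label{eq:pred}
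\PP(w_{t+g}=y\mid w_{\le t})\le q(g):=\frac{C_0}{(sR)^2}\Big(\frac R{\min(g,G)}\Big)^{4/3}.
\end{equation}
Moreover, $q(G)\le16C_0/n^2$ and $\sum_{g=\Delta}^{3G}q(g)\le6C_0/(s^2R)$.
\end{lemma}
\begin{proof}
Let $J$ be maximal with $sR4^J\le n$, and put $G=2R8^J$. For $0\le j\le J$, assign independent uniform points of $[0,sR4^j/2]^2$ to the times in $R8^j\mathbb Z$. Let $u_j(t)$ interpolate these points linearly, and set $w_t=\lfloor\sum_ju_j(t)\rfloor$ coordinatewise. The sum stays in $[0,2n/3]^2$ and has speed at most $\sum_js2^{-j-1}\le s$. Hence the path is admissible.

For $g\ge2R$, take the largest $j\le J$ with $2R8^j\le g$. The interpolation time of level $j$ nearest to $t+g$ is at least $t+R8^j$, so its point does not affect $w_{\le t}$. That point has weight at least $1/2$ in $u_j(t+g)$. Conditioning on all other points bounds the probability in \eqref{eq:pred} by $16/(sR4^j)^2$. This proves \eqref{eq:pred}, since $\min(g,G)\le16R8^j$. If $R=g=1$, use the point of level $0$ at time $t+1$.

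The remaining bounds follow from $sR4^J>n/4$, from $\sum_{g\ge R}g^{-4/3}\le4R^{-1/3}$, and from $Gq(G)\le C_0/(s^2R)$.
\end{proof}

In the rest of this section the target uses this strategy, the searchers' strategy is arbitrary, and $n$ is large. The likelihood of the reports up to time $t$ depends on the path only through $w_{\le t}$. Therefore \eqref{eq:pred} still holds after conditioning on any of those reports. For any fixed sequence of searcher positions, it gives
\begin{equation}\label{eq:hits}
\EE\big[\text{number of hits in }[t,t+3G]\mid w_{\le t}\big]\le m\Gamma,\qquad\Gamma:=2R+6C_0W^2/R .
\end{equation}
In particular, $\Gamma\le CW$ when $R=W$.

Let $Z_{a,b}$ be the product of $\xi$ over all hits at times in $(a,b]$, with $Z_{a,b}=1$ if $b\le a$. Fix $a$ and condition on $\FF_a$. We write $\langle\cdot\rangle$ for the average over the path under its law given $\FF_a$, with later reports and searcher positions held fixed. The \emph{null law} $\PP^0$ makes the reports after time $a$ independent Bernoulli$(p_f)$ variables, independent of the path.

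The true law of the reports in $(a,b]$ has density $\langle Z_{a,b}\rangle$ with respect to $\PP^0$. For $a\le b\le a+3G$, Bayes' rule and Jensen's inequality, together with \eqref{eq:xi} and \eqref{eq:hits}, give
\begin{equation}\label{eq:bayes}
\PP(E\mid\FF_b)=\frac{\langle Z_{a,b}\one_E\rangle}{\langle Z_{a,b}\rangle},\qquad\langle Z_{a,b}\rangle\ge\eta^{m\Gamma}=c'.
\end{equation}
Define $Y=\max_y\langle Z_{a,a+G}\one\{w_{a+G}=y\}\rangle$. A moment bound for $Y$ yields a bound on the search time.

\begin{lemma}\label{lem:moment}
Suppose that $\gamma\ge1$ and $\EE^0Y^\gamma\le C'n^{-\kappa'}$ for all $a$ and all histories up to $a$. Then $V_n(n^\kappa,0)\to0$ for every $\kappa<\kappa'$.
\end{lemma}
\begin{proof}
Fix $u>0$. Given $\FF_a$, the probability that some cell has posterior at least $u$ at time $a+G$ is
\[
\EE^0\big[\langle Z_{a,a+G}\rangle\one\{Y\ge u\langle Z_{a,a+G}\rangle\}\big]
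\le\EE^0\big[\langle Z_{a,a+G}\rangle^{1-\gamma}(Y/u)^\gamma\big]\le C'u^{-\gamma}n^{-\kappa'}.
\]
A union bound over time gives $V_n(T,0)\le u+C'(T+1)u^{-\gamma}n^{-\kappa'}$. Let $n\to\infty$ and then $u\to0$.
\end{proof}

\subsection{Weak Teams and Fast Targets}

Put
\[
\Theta=\frac1{m\beta^2}+\frac1{m^2\beta^3}.
\]

\begin{theorem}\label{thm:weak}
Under Assumption~\ref{ass}, the following hold for $\kappa>0$.
\begin{enumerate}
\item[(i)] If $m\beta W\le c$, then $V_n(T,0)\le C'/n$ for every $T$.
\item[(ii)] If $\kappa+2<c\Theta$, then $V_n(n^\kappa,0)\to0$.
\item[(iii)] If $\gamma>1$, $\kappa<2\gamma$ and $mW^2\Lambda_\gamma^m\le s^2/(72C_0)$, then $V_n(n^\kappa,0)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
All norms below are taken under $\PP^0$, given $\FF_a$.

(i) Take $R=W$, and let $H$ be the number of hits in $(a,a+G]$. Expand $H^k$ over ordered times and apply \eqref{eq:hits} successively, starting with the latest time. This is Khas'minskii's argument \cite{Khas}, and it gives $\langle H^k\rangle\le k!(m\Gamma)^k$. Since $Z_{a,a+G}\le e^{\beta H/\eta}$ and $\Gamma\le CW$, we obtain $\langle Z_{a,a+G}^2\rangle\le2$ when $c$ is small. By Cauchy--Schwarz, $Y\le\sqrt{2q(G)}$. By \eqref{eq:bayes}, every cell has posterior at most $C'/n$ at all times.

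(ii) Take $R=\lceil1/(m\beta)\rceil$ and $\gamma=c_1R/(m\beta^2)$, where $c_1\le\eta^2$ is chosen below. Then $\gamma\ge c_1\Theta/2$. With $c=c_1/2$, the hypothesis gives $\gamma>\kappa+2>2$.

For a nonnegative function $f$ of the path, put $X_t(f)=\langle Z_{a,t}f\rangle$. Reveal the reports one at a time, in chronological order. We index them by all triples of time, searcher and cell, and set $\xi=1$ for triples that are not observed. This interpolates $X_t(f)$ by a $\PP^0$-martingale $X(f)$. A report about cell $x$ at time $t$ changes $X(f)$ by $\xi-1$ times the current value of $X(f\one\{w_t=x\})$.

Suppose that $f$ vanishes unless $w_t=x$. We claim that at every moment of step $t$,
\begin{equation}\label{eq:local}
\|X(f)\|_\gamma\le C\|X_{t-\Delta}(f)\|_\gamma .
\end{equation}
If $R>1$, then $Rm\beta\le2$. A path has at most $2Rm$ hits in $(t-\Delta,t]$, and their product is at most $e^{4/\eta}$. If $R=1$, then $X(f)$ equals $X_{t-1}(f)$ times at most $m$ conditionally independent ratios $\xi$. Lemma~\ref{lem:rio} gives $\|\xi\|_\gamma^2\le1+\gamma\beta^2/\eta^2\le1+1/m$. So \eqref{eq:local} holds in both cases.

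For general $f$, Lemma~\ref{lem:rio}, \eqref{eq:xi} and \eqref{eq:local} now give
\begin{equation}\label{eq:rec}
\|X_t(f)\|_\gamma^2\le\langle f\rangle^2+B\sum_{a<t'\le t}\sum_x\|X_{t'-\Delta}(f\one\{w_{t'}=x\})\|_\gamma^2,\qquad B=C\gamma m\beta^2=Cc_1R,
\end{equation}
where $C$ does not depend on $c_1$. Let $f_y=\one\{w_{a+G}=y\}$. Apply \eqref{eq:local} once and then iterate \eqref{eq:rec} to obtain
\[
\|X_{a+G}(f_y)\|_\gamma^2\le C\sum_{k\ge0}B^k\sum_{t_1,\dots,t_k}\ \sum_{x_1,\dots,x_k}\big\langle f_y\one\{w_{t_1}=x_1,\dots,w_{t_k}=x_k\}\big\rangle^2 .
\]
Here $a<t_1<\dots<t_k<t_{k+1}=a+G$ and $t_{i+1}-t_i\ge\Delta$. In each square, bound one factor by $\prod_{i=1}^kq(t_{i+1}-t_i)$. The other factor sums over the $x_i$ to $\langle f_y\rangle\le q(G)$. Choose $c_1$ so small that $6C_0B/(s^2R)\le1/2$. Then $\|X_{a+G}(f_y)\|_\gamma^2\le Cq(G)\le C/n^2$. Summing the $\gamma$-th moments over $y$ gives $\EE^0Y^\gamma\le C'n^{2-\gamma}$, and Lemma~\ref{lem:moment} applies.

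(iii) Take $R=1$, and put $U_t=\max_y\langle Z_{a,t-1}\one\{w_t=y\}\rangle$. Let $\Xi_t$ be the sum, over $x\in\CC_t$, of the product of the ratios of all reports about $x$ at time $t$. Given $\FF_{t-1}$, its $L^\gamma$-norm is at most $A:=mW^2\Lambda_\gamma^m$. Decomposing a path at its last contact in $(a,t)$ gives
\[
U_t\le q(t-a)+\sum_{a<t'<t}q(t-t')\,U_{t'}\,\Xi_{t'} .
\]
For $g\le G$, splitting the next sum at $g/2$ shows that
\[
\sum_{0<g'<g}q(g')q(g-g')\le2^{7/3}q(g)\sum_{g'=1}^Gq(g')\le36C_0s^{-2}q(g).
\]
Since $A\le s^2/(72C_0)$, induction gives $\|U_t\|_\gamma\le2q(t-a)$ for $a<t\le a+G$. Finally $Y\le U_{a+G}(1+\Xi_{a+G})$, so $\|Y\|_\gamma\le C'/n^2$. Apply Lemma~\ref{lem:moment} with $\kappa'=2\gamma$.
\end{proof}

\subsection{Arbitrary Teams}

A strong team usually keeps hold of the target for a long time after meeting it. However, it must gather evidence of order $\log n$, and it can lose the target at each step of this process. The next lemma quantifies that risk.

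Take $R=W$. Let $\mathcal H_t$ be generated by $\FF_t$ and $w_{\le t}$. Let $L^t_b$ be the average of $Z_{t,b}$ over the path given $w_{\le t}$, with reports and searcher positions held fixed.

\begin{lemma}\label{lem:escape}
There is $\theta=c\exp(-Cm\beta^2W)\le1$ such that, conditionally on $\mathcal H_t$:
\begin{enumerate}
\item[(a)] for $g\ge\Delta$, the first contact after $t$ occurs at $t+g$ with probability at most $Mq(g)$;
\item[(b)] for $z\ge1$, we have $\max_{t\le b\le t+2G}L^t_b>z$ with probability at most $2z^{-\theta}$;
\item[(c)] there is a contact in $(t+G,t+2G]$ with probability at most $C'n^{-1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The event depends only on the path and the reports before $t+g$, and $Z_{t,t+g-1}=1$ on it. So it has the same probability under the null law. Under that law $\CC_{t+g}$ is independent of the path, and \eqref{eq:pred} applies.

For (b) and (c) we use a change of measure. Condition on $\mathcal H_t$ and on all reports up to some moment of a step $t'\ge t$. Consider the joint law of the path and the remaining reports up to time $t'+3G$. When these reports are null, the searchers' positions are independent of the path. By \eqref{eq:hits},
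\[
\KL(\PP^0\|\PP)\le m\Gamma\,\KL(p_f\|p_d)\le Cm\beta^2W .
\]
Lemma~\ref{lem:kl} therefore gives, for events in this time range,
\begin{equation}\label{eq:escape}
\PP^0(E)\ge\tfrac12\quad\Longrightarrow\quad\PP(E)\ge\varepsilon_*:=\tfrac14\exp(-Cm\beta^2W).
\end{equation}

(b) Update $L^t$ after each single report. It is a nonnegative null martingale that starts at $1$, and each report multiplies it by at most $1/\eta$. From any moment, the null probability that it ever reaches twice its current value is at most $1/2$. By \eqref{eq:escape}, the true probability of $j$ successive doublings by time $t+2G$ is at most $(1-\varepsilon_*)^j$. With fewer than $j$ doublings, $L^t$ never exceeds $(2/\eta)^j$. This proves (b) with $\theta=\varepsilon_*/\log(2/\eta)$.

(c) Choose $g_0\ge\Delta$, independent of $n$, such that $M\sum_{g_0<g\le2G}q(g)\le1/2$ for large $n$. By \eqref{eq:escape}, given any $\mathcal H_{t'}$, there is no contact in $(t'+g_0,t'+2G]$ with probability at least $\varepsilon_*$.

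Let $I$ consist of $t$ and the contacts in $(t,t+2G]$. Starting at $t$, repeatedly move to the first element of $I$ that is more than $g_0$ steps later. The number of elements visited has mean at most $1/\varepsilon_*$. Hence $\EE|I|\le(g_0+1)/\varepsilon_*=C'$.

Suppose there is a contact in $(t+G,t+2G]$. Then either $|I|\ge\sqrt G$, or some element of $I$ is followed by its next contact after a gap in $(\sqrt G,2G]$. By Markov's inequality and (a), the probability is at most
\[
\EE|I|\Big(G^{-1/2}+M\sum_{\sqrt G<g\le2G}q(g)\Big)\le C'\big(G^{-1/6}+G/n^2\big)\le C'n^{-1/4}.
\]
\end{proof}

\begin{theorem}\label{thm:always}
Under Assumption~\ref{ass}, $V_n(n^\kappa,0)\to0$ whenever $\kappa<2+c\exp(-Cm\beta^2W)$.
\end{theorem}
\begin{proof}
Call a contact $t$ an \emph{entry} if there is no contact in $[t-G,t)$. Call an entry \emph{bad} if there is a contact in $(t+G,t+2G]$, or if $L^t_b>n^{1/4}$ for some $b\in[t,t+2G]$. By Lemma~\ref{lem:escape}(a), a given time is an entry with probability at most $Mq(G)$. By parts (b) and (c),
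\begin{equation}\label{eq:bad}
\PP(\text{some entry }t\le T\text{ is bad})\le C'Tn^{-2-\theta/4}.
\end{equation}

Suppose that no entry up to time $b$ is bad, and that $t'\in(b-G,b]$ is a contact. Let $t\le t'$ be the latest entry. Successive contacts from $t$ to $t'$ are at most $G$ apart, and none lies in $(t+G,t+2G]$. Hence $t'\le t+G$, and so $t>b-2G$. In the absence of bad entries, a correct declaration at time $b$ therefore requires one of the events
\begin{align*}
E_b&=\{w_b=\hat w,\ \text{no contact in }(b-G,b]\},\\
E_{t,b}&=\{t\text{ is an entry},\ L^t_b\le n^{1/4}\},\qquad b-2G<t\le b .
\end{align*}

We bound their posterior probabilities for every history. On $E_b$ we have $Z_{b-G,b}=1$, so \eqref{eq:bayes} gives $\PP(E_b\mid\FF_b)\le C'/n^2$. For $E_{t,b}$, use \eqref{eq:bayes} with $a=t-G$. If $t$ is an entry, then $Z_{a,t}\le\eta^{-m}$. Averaging first over the path after time $t$ gives
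\[
\langle Z_{a,b}\one_{E_{t,b}}\rangle=\langle Z_{a,t}L^t_b\one_{E_{t,b}}\rangle\le\eta^{-m}n^{1/4}\langle\one\{w_t\in\CC_t\}\rangle\le C'n^{-7/4}.
\]
There are $2G\le4n^{3/2}$ values of $t$, so the posterior probability of the union of all these events is at most $C'n^{-1/4}$. Multiply by $\one\{\tau=b\}$, take expectations, sum over $b\le T$ and add \eqref{eq:bad}. This gives
\[
V_n(T,0)\le C'n^{-1/4}+C'Tn^{-2-\theta/4},
\]
which proves the theorem.
\end{proof}

\section{Distributed Algorithm for Search with a Deadline}\label{sec:alg}

In this section the target's path is arbitrary and fixed, and all estimates are uniform in it. The searchers keep fixed offsets from an \emph{anchor} in $\mathbb Z^2$, which moves at speed at most $s$.

The boundary can be ignored. A searcher whose prescribed position is outside $\mathcal A$ stands at its coordinatewise projection onto $\mathcal A$. This respects the speed limit and covers every prescribed cell of $\mathcal A$. Reports for cells outside $\mathcal A$ are simulated by Bernoulli$(p_f)$ variables.

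\subsection{Confirmation of a Candidate}

\begin{definition}
A \emph{test} with parameters $0<P_0<P_1$ is a rule that moves the anchor in stages of a fixed length $\ell$. Each stage inspects some covered cells and then passes or fails. For every path and starting time, we require:
\begin{enumerate}
\item[(T1)] if the anchor starts on the target, the first $k$ stages all pass with probability at least $P_1^k$;
\item[(T2)] given the past, a stage passes without ever inspecting the target's cell with probability at most $P_0$.
\end{enumerate}
The test has \emph{depth} $m'$ if, whenever a stage inspects the target, at least $m'$ searchers cover the target at the end of that stage.
\end{definition}

Passing many stages does not show that the target was present in the last ones. Randomizing the number of stages repairs this. Fix $\lambda\in(P_0,P_1)$ and $\varepsilon,\pi\in(0,1]$. Let $K$ be the least positive integer with
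\begin{equation}\label{eq:K}
\pi(P_1/\lambda)^K\ge\frac1{\varepsilon(1-P_0/\lambda)} .
\end{equation}
A \emph{trial} draws $k$ uniformly from $\{1,\dots,K\}$ and runs $k$ stages. If all of them pass, it accepts with probability $\lambda^{K-k}$.

\begin{lemma}\label{lem:trial}
From any starting point, a trial accepts without inspecting the target with probability at most $\pi$. Suppose now that the anchor starts on the target with probability at least $\pi$. Then the trial accepts with probability at least $\pi P_1^K/K$. For each $j\ge1$, given acceptance, the probability that none of the last $\min(j,k)$ stages inspected the target is at most $(P_0/\lambda)^j+\varepsilon$.
\end{lemma}
\begin{proof}
By (T2), the first probability is at most $\max_k\lambda^{K-k}P_0^k\le(\lambda/P_1)^K\le\pi$.

Let $A_k$ be the probability that the first $k$ stages pass, and put $\Sigma=\sum_{k=1}^K\lambda^{-k}A_k$. The acceptance probability is $\lambda^K\Sigma/K$, and (T1) gives $\Sigma\ge\pi(P_1/\lambda)^K$. By (T2), the probability of accepting with no inspection of the target in the last $\min(j,k)$ stages is at most
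\[
\frac{\lambda^K}K\Big(\sum_{j<k\le K}\lambda^{-k}P_0^jA_{k-j}+\sum_{k\le j}(P_0/\lambda)^k\Big)
\le\frac{\lambda^K}K\Big((P_0/\lambda)^j\Sigma+\frac1{1-P_0/\lambda}\Big).
\]
By \eqref{eq:K}, the last term in parentheses is at most $\varepsilon\Sigma$.
\end{proof}

\subsection{Distributed Search with a Central Server}

An \emph{attempt} at localization is one trial with $\pi=1/(49n^2)$. An attempt at exact detection follows an accepted trial with a second trial of bounded length, described in the proof below. In both cases an attempt lasts $O(\log n)$ steps. Each searcher computes its own position from the shared seed and the server's broadcasts. The server evaluates the stages and stores no belief over the grid.

\begin{algorithm}[!ht]
\caption{Random-line search with confirmation}\label{alg}
\begin{algorithmic}
\FOR{each epoch}
\STATE Draw $x$ uniformly from $\{-3n,\dots,4n-1\}^2$ and $v$ uniformly from $[0,1)^2$.
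\STATE Put $x_i=x+\lfloor iv\rfloor$. Use $n$ steps to assemble with the anchor at $x_0$.
\FOR{$i=0,\dots,n-1$, in time slots of a fixed length $O(\log n)$}
\STATE With probability $(\log n)^{-3}$, run an attempt from $x_i$.
\STATE If it accepts, stop and name the cell of $\mathcal A$ nearest to the anchor.
\STATE Otherwise move the anchor to $x_{i+1}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sweep}
Suppose the team has a test with parameters $P_0<P_1$, and let
\begin{equation}\label{eq:exp}
\kappa>\frac{2\log(1/P_0)}{\log(P_1/P_0)} .
\end{equation}
Then the team is $\kappa$-localizing. If the test has depth $m'$ and $(p_d/p_f)^{m'}\ge4S/\delta$, the team is also $(\kappa,\delta)$-detecting.
\end{proposition}
\begin{proof}
Choose $\lambda$ so close to $P_0$ that $\kappa_\lambda:=2\log(1/\lambda)/\log(P_1/\lambda)<\kappa$. Each $x_i$ equals the target's cell at the start of slot $i$ with probability $\pi=1/(49n^2)$. By Lemma~\ref{lem:trial}, a trial from $x_i$ accepts with probability at least $\pi P_1^K/K=n^{-\kappa_\lambda-o(1)}$.

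\emph{Accuracy of one attempt.} For localization, fix $j$ and $\varepsilon$ with $(P_0/\lambda)^j+\varepsilon\le1/4$. If one of the last $j$ stages inspected the target, the final anchor is within a fixed distance $\rho$ of it. So the error probability given acceptance is at most $\delta_1=1/4$.

For detection, fix $\varepsilon<1-P_0/\lambda$ instead. Given acceptance, the target's cell is covered by $m'$ searchers with probability at least $c'$. Choose a new anchor uniformly among the at most $M$ cells covered by $m'$ searchers. No searcher has to move, and the new anchor is on the target with probability at least $\pi'=c'/M$.

Now use the following test with $\ell=1$. The anchor makes a uniform move in $\{-s,\dots,s\}^2$, and the team moves with it. The stage passes if $m'$ designated reports about the anchor's cell are all positive. Its parameters are $P_0'=p_f^{m'}$ and $P_1'=p_d^{m'}/S\ge4P_0'/\delta$. Run a trial with $\pi'$, $\lambda'=2P_0'/\delta$ and $\varepsilon'=\delta/4$. By Lemma~\ref{lem:trial}, it has bounded length and accepts with probability at least $c'$. Given acceptance, the anchor differs from the target's cell with probability at most $\delta_1=3\delta/4$.

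\emph{Interaction of attempts.} Imagine that an epoch runs to its end regardless of acceptances, and let $E_i$ be acceptance in slot $i$. Given $(x,v)$, these events are independent, and the probability of $E_i$ depends only on $x_i$. An attempt in slot $i'$ can inspect the target only if $x_{i'}$ is one of $O(\log^2n)$ fixed points near the target.

Condition on $x_i$ and $E_i$. If $x_i\notin[-2n,3n)^2$, then no $x_{i'}$ is such a point. Otherwise $v$ is still uniform, and for $i'\ne i$ the point $x_{i'}$ takes any given value with probability at most $4/(i-i')^2$. Together with the first claim of Lemma~\ref{lem:trial}, this gives
\[
\sum_{i'\ne i}\PP(E_{i'}\mid E_i)\le n\pi+\frac{C'\log^2n}{\log^3n}=o(1).
\]
Put $\sigma=\sum_i\PP(E_i)\ge n^{1-\kappa_\lambda-o(1)}$. By the Bonferroni inequality, the search stops during the epoch with probability at least $(1-o(1))\sigma$. It stops with an error with probability at most $\delta_1\sigma$.

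The epochs are independent, so the total error probability is at most $\delta_1+o(1)$. Each epoch lasts $n^{1+o(1)}$ steps, so the search stops by time $n^\kappa$ with probability $1-o(1)$.
\end{proof}

\begin{remark}\label{rem:clean}
If $p_f=0<p_d$, one searcher can visit $x_0,\dots,x_{n-1}$ in consecutive steps and stop at the first positive report. The same two-point estimate shows that an epoch of $2n$ steps meets the target with probability at least $c'/n$. The expected search time is then $O(n^2)$.
\end{remark}

\subsection{Construction of the Tests}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, there is $C_1=C_1(\eta,s)$ such that the following hold.
\begin{enumerate}
\item[(i)] If $m\beta^2\ge C_1$, the team is $\kappa$-localizing for every $\kappa>2+\exp(-cm\beta^2W)$.
\item[(ii)] If $m\beta^2<C_1$ and $m\beta W\ge C$, it is $\kappa$-localizing for every $\kappa>C\Theta$.
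\item[(iii)] If $\kappa>2$ and $\Lambda_{\kappa/2}^m>(m+1)S$, it is $\kappa$-localizing.
\end{enumerate}
The team is also $(\kappa,\delta)$-detecting if, in addition, $m\beta\ge C\log(1/\delta)$ in cases (i) and (ii), or $(p_d/p_f)^m\ge4S/\delta$ in case (iii).
\end{theorem}
\begin{proof}
In each case we construct a test and apply Proposition~\ref{prop:sweep}.

(i) The test follows the target by scoring short paths, as in track-before-detect methods \cite{Barniv}. Put $r'=\max(r,7s)$ and $\ell=\lfloor r'/(7s)\rfloor\ge cW$. If $r\ge7s$, place all searchers on the anchor and put $m'=m$. Otherwise place $m'=\lfloor m/(14s+1)^2\rfloor$ searchers on every cell within distance $7s$ of the anchor. Every cell within distance $r'$ is then covered at least $m'$ times, and $m'\ge cm$ when $C_1$ is large.

At each step, inspect the cells within $5s\ell$ of the anchor, using $m'$ reports per cell. A \emph{candidate} is a sequence of inspected cells, one for each step of the stage, with moves of size at most $s$. There are at most $(10s\ell+1)^2S^\ell\le e^{C\ell}$ candidates. A candidate is \emph{strong} if at least $m'\ell(p_f+\beta/2)$ of its reports are positive. The stage passes if a strong candidate exists, and the endpoint of one of them becomes the new estimate. During a stage, each coordinate of the anchor moves at speed $s$ toward the previous estimate and stops on arrival. The first estimate is the initial anchor.

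By Hoeffding's inequality, a candidate that never meets the target is strong with probability at most $e^{-m'\ell\beta^2/2}$. If the true path is a candidate, it fails to be strong with at most the same probability. For large $C_1$, the total probability of these events is at most
\[
\varepsilon_0:=(e^{C\ell}+1)e^{-m'\ell\beta^2/2}\le\tfrac14\exp(-cm\beta^2W).
\]
In particular, (T2) holds with $P_0=1/4$.

Suppose that at the start of a stage the target is within $2s\ell$ of the estimate and within $3s\ell$ of the anchor. It then stays within $5s\ell$ of the anchor, so its path is a candidate. Consider one coordinate of the anchor. It either reaches the estimate or advances by $s\ell$ without passing it. In both cases it ends within $2s\ell$ of the target's old position, hence within $3s\ell$ of the new one. With probability at least $1-\varepsilon_0$, the stage passes and the chosen candidate meets the true path. The new estimate is then within $2s\ell$ of the target. By induction, (T1) holds with $P_1=1-\varepsilon_0$.

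The right side of \eqref{eq:exp} is at most $2+4\varepsilon_0$. An inspected target ends the stage within $7s\ell\le r'$ of the anchor, so the test has depth $m'$.

(ii) Here the team guesses the target's coarse route and waits for an unusually large number of positive reports. Put
\[
\ell=\Big\lceil\frac{\log(2S)}{4\eta m\beta}\Big\rceil,\qquad h=\lfloor\ell/2\rfloor,\qquad\zeta=\frac{\log(2S)}{4m\beta\ell}\le\eta .
\]
If $m\beta W\ge C$, then $(2s+1)h\le r$. Indeed, either $h=0$, or $\ell\le\log(2S)/(2\eta m\beta)$.

All searchers stay on the anchor. In each stage the anchor moves with a constant velocity drawn uniformly from $\{-s,\dots,s\}^2$. The team inspects all cells within $(2s+1)h$ of it, which gives $N\le Cm\ell^3$ reports. The stage passes if at least $k=\lceil(p_d+\zeta)N\rceil\le N$ of them are positive. Thus (T2) holds with $P_0=\PP(\mathrm{Bin}(N,p_f)\ge k)$.

Suppose the target starts a stage within $h$ of the anchor. Since $2h+1\ge\ell$, at least one of the $S$ velocities leaves it within $h$ at the end. With that velocity it stays within $h+2sh$ throughout, so exactly $m\ell$ of the reports are hits. Under the null law, given a total count of at least $k$, each hit is positive with probability at least $p_d+\zeta$. By \eqref{eq:xi}, the conditional mean of the log-likelihood ratio is at least
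\[
m\ell\big(\KL(p_d\|p_f)+4\beta\zeta\big)\ge\log(2S).
\]
By Jensen's inequality, the stage then passes with probability at least $2SP_0$. Hence (T1) holds with $P_1=2P_0$.

The law $\mathrm{Bin}(N,k/N)$ has median $k$. Lemma~\ref{lem:kl} and the bound $\ell\le C(1+1/(m\beta))$ therefore give
\[
\log(1/P_0)\le C\big(1+N(\beta+\zeta)^2\big)\le C\Big(1+m\ell^3\beta^2+\frac\ell{m\beta^2}\Big)\le C(1+m\beta^2+\Theta).
\]
Since $m\beta^2<C_1$, the right side of \eqref{eq:exp} is at most $C\Theta$. If $m\beta\ge C$, then $\ell=1$ and the test has depth $m$.

(iii) Put $\gamma=\kappa/2$ and $\ell=1$. All searchers stay on the anchor, which makes a uniform move, and they inspect only its cell. Let $B_d$ and $B_f$ be the mass functions of $\mathrm{Bin}(m,p_d)$ and $\mathrm{Bin}(m,p_f)$. Choose $j$ to maximize the summand in
\[
\sum_{j=0}^mB_d(j)^\gamma B_f(j)^{1-\gamma}=\Lambda_\gamma^{\gamma m}.
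\]
A stage passes if exactly $j$ reports are positive. This test has depth $m$ and parameters $P_0=B_f(j)$ and $P_1=B_d(j)/S$. Moreover,
\[
\frac{P_1}{P_0}\,P_0^{1/\gamma}\ge\frac{\Lambda_\gamma^m}{S(m+1)^{1/\gamma}}>1 .
\]
So $P_1>P_0$, and \eqref{eq:exp} holds.

It remains to check exact detection. In case (iii) the required condition is assumed. In cases (i) and (ii), the additional hypothesis gives depth $m'\ge cm$. Since $p_d/p_f\ge e^\beta$ and $\delta\le1/2$, it also gives $(p_d/p_f)^{m'}\ge4S/\delta$.
\end{proof}

\section{Optimal Team Size}\label{sec:size}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $\kappa>2$ and $0<\delta\le1/2$,
\[
m_{\rm loc}(\kappa)\asymp F:=1+\frac1{\beta W}+\frac1{\sqrt\kappa\,\beta^{3/2}}+\frac1{\kappa\beta^2}+\frac1{\beta^2W}\log_+\frac1{\kappa-2},
\qquad
m_{\rm det}(\kappa,\delta)\asymp F+\frac{\log(1/\delta)}\beta .
\]
The constants depend only on $\eta$ and $s$. No team is $2$-localizing.
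\end{theorem}
\begin{proof}
\emph{Upper bounds.} Let $m\ge C_2F$ with $C_2$ large. Then $m\beta W\ge C_2$ and $\Theta\le2\kappa/C_2$. If $m\beta^2<C_1$, Theorem~\ref{thm:upper}(ii) applies. Suppose that $m\beta^2\ge C_1$. For $\kappa\ge3$, Theorem~\ref{thm:upper}(i) applies directly. For $\kappa<3$, it applies because
\[
\exp(-cm\beta^2W)\le(\kappa-2)^{cC_2}<\kappa-2 .
\]
The last sentence of Theorem~\ref{thm:upper} gives the bound on $m_{\rm det}$.

\emph{Lower bounds.} Let a team of size $m\ge1$ be $\kappa$-localizing. Theorem~\ref{thm:weak}(i) gives $m\ge c/(\beta W)$. Theorem~\ref{thm:weak}(ii) gives $c\Theta\le\kappa+2\le2\kappa$. Hence $m\ge c/(\kappa\beta^2)$ and $m\ge c/(\sqrt\kappa\,\beta^{3/2})$. For $\kappa<3$, Theorem~\ref{thm:always} gives
\[
\log\frac1{\kappa-2}\le C+Cm\beta^2W\le Cm\beta^2W,
\]
where the last step uses $m\beta^2\ge c/3$. Thus $m\ge cF$. Theorem~\ref{thm:always} also excludes $\kappa=2$.

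For exact detection, let the target occupy an independent uniform cell of a fixed $2\times2$ block at each step. By \eqref{eq:xi}, the likelihoods of two of these cells differ by a factor of at most $O=e^{2m\beta/\eta}$. No posterior therefore exceeds $O/(O+3)$. Success with probability $1-\delta$ forces $O\ge3(1-\delta)/\delta\ge1/\delta$. This gives $m\ge c\log(1/\delta)/\beta$.
\end{proof}

The same bounds describe the search time of a given team. Let $\kappa^*$ be the infimum of the $\kappa$ for which the team is $\kappa$-localizing. Theorems~\ref{thm:weak}--\ref{thm:upper} give the following.

\begin{corollary}
Under Assumption~\ref{ass}, every team has $\kappa^*>2$. Moreover,
\[
\begin{array}{ll}
\kappa^*=\infty&\text{if }m\beta W\le c,\\[4pt]
\kappa^*\asymp\dfrac1{m\beta^2}+\dfrac1{m^2\beta^3}&\text{if }m\beta W\ge C\text{ and }m\beta^2<C_1,\\[10pt]
\log\dfrac1{\kappa^*-2}\asymp m\beta^2W&\text{if }m\beta^2\ge C_1 .
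\end{array}
\]
\end{corollary}

Sensing range and team size thus play different roles. A large range makes localization possible for a weak team. Once it is possible, further range does not change the order of that team's exponent. For a strong team, the excess of the exponent over $2$ decays exponentially in both resources. By Remark~\ref{rem:clean}, there is no such excess without false alarms.

For fast targets, the bounds agree to leading order.

\begin{theorem}\label{thm:fast}
Fix $0<p_f<p_d<1$, $W$, $\kappa>2$ and $0<\delta\le1/2$. Under Assumption~\ref{ass}, as $s\to\infty$,
\[
m_{\rm loc}(\kappa)\sim m_{\rm det}(\kappa,\delta)\sim\frac{2\kappa}{\kappa-2}\cdot\frac{\log s}{D_{\kappa/2}(p_d\|p_f)} .
\]
\end{theorem}
\begin{proof}
The right side equals $2\log s/\log\Lambda_{\kappa/2}$. Fix $\varepsilon\in(0,1)$ and take $m=\lceil(2+\varepsilon)\log s/\log\Lambda_{\kappa/2}\rceil$. For large $s$,
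\[
(p_d/p_f)^m\ge\Lambda_{\kappa/2}^m\ge s^{2+\varepsilon}>S\max(m+1,4/\delta).
\]
By Theorem~\ref{thm:upper}(iii), this team is $(\kappa,\delta)$-detecting.

Conversely, fix $\gamma>\kappa/2$. The constant $C_0$ is absolute, so for large $s$ every $m\le(2-\varepsilon)\log s/\log\Lambda_\gamma$ satisfies $mW^2\Lambda_\gamma^m\le s^2/(72C_0)$. By Theorem~\ref{thm:weak}(iii), no such team is $\kappa$-localizing. Let $\varepsilon\to0$ and $\gamma\to\kappa/2$.
\end{proof}

\section{Conclusions}\label{sec:end}

We determined, up to constants, how many identical noisy searchers are needed to find a mobile target by a polynomial deadline, and we found the exact leading constant for fast targets. With false alarms and missed detections, no fixed team can search in time proportional to the area. The upper bounds require searchers at least as fast as the target and a target that does not observe them. The exact value of $\kappa^*$ at a fixed speed remains open, as do bounds that are uniform as $p_f\to0$.

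\end{document}
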